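# Fixpoint Iterations of Tame Fuzzy Logic Programs Close before ω²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation fixpoint theory constructs the semantics of fuzzy logic programs by iterating monotone operators. With infinitely many truth values, these iterations can be transfinite even for finite programs. We prove that a monotone operator on a complete lattice reaches its least fixpoint before stage $\omega^2$ whenever lattice and operator are *tame*, that is, definable in an o-minimal expansion of the real field. No continuity is assumed. This covers the Kripke-Kleene, well-founded and reduct iterations of finite extended fuzzy logic programs with tame truth values and connectives. In the semialgebraic case, the exact ordinal length of the iteration and each of its stages are computable, so finite termination is decidable. Over $[0,1]$, with rational constants and a fixed finite set of semialgebraic connectives, finite termination is decidable in polynomial space and the number of limit stages is at most exponential. Exponentially many can be needed. The bound $\omega^2$ is optimal, fails without tameness, and fails for chain-complete posets.

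## 1 Introduction

Since van Emden and Kowalski [9], the meaning of a logic program has been given by a process: start from no information and apply the rules until nothing changes. For a finite propositional program with two truth values, this takes linearly many steps. For fuzzy logic programs it need not stop at all, since a truth value may increase forever. One must then pass to the limit, and possibly continue from there.

Kettmann, Strass, Heyninck and Spaans [12], building on [11], recently used approximation fixpoint theory (AFT) [6] to derive many semantics for fuzzy programs with weak and strong negation from one operator. Their framework allows any complete lattice of truth values. It also admits Gödel negation, and it uses threshold connectives to capture the programs of Saad [20]. Both are discontinuous, and Example 1 below shows that both can push the iteration beyond its first limit.

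In this generality, AFT guarantees only that its constructions end at some ordinal. More is known for negation-free programs: $\omega$ steps suffice if the connectives are continuous [22, 16], and there are sufficient conditions for finite termination [5]. These results do not extend to the well-founded construction, whose operator can be discontinuous even when every connective is continuous. So how long can these constructions run, and can we tell whether they terminate?

We answer these questions for *tame* lattices and operators, those definable in an o-minimal expansion of the real field. The usual fuzzy connectives are tame, and most are even *semialgebraic*, that is, defined by polynomial inequalities. Our results are the following.

- Every tame monotone operator on a tame complete lattice reaches its least fixpoint at a stage $\omega\cdot m+k$ with $m,k\in\mathbb N$ (Theorem 2). Every such ordinal occurs.
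- If lattice and operator are semialgebraic, then $m$, $k$ and all stages are computable (Theorem 3). In particular, finite termination is decidable.
- For programs over $[0,1]$ with rational constants and a fixed finite set of semialgebraic connectives, $m$ is at most exponential in the program size, and finite termination is in PSPACE (Theorem 5). The well-founded construction can need exponentially many limits even with continuous piecewise linear connectives (Proposition 2).

The first two results do not mention programs, so they apply to any instance of AFT that satisfies their hypotheses.

The least fixpoint itself is easy to define in first-order logic. The difficulty lies with the iteration, since "for some number of steps" is not a first-order quantifier over the reals. We replace each infinite run of the iteration by the ideal it generates, and show that these ideals are uniformly definable. We then show that infinitely many unsuccessful limits would give the lattice order infinite Vapnik–Chervonenkis dimension, which tameness forbids.

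Section 2 collects background and Section 3 introduces tame programs. Section 4 shows that limit stages are definable, and Section 5 proves the main theorem. Sections 6 and 7 give quantitative upper bounds and lower bounds. We close with related work and open questions.

## 2 Background

### 2.1 Operators and Closure Ordinals

Let $(X,\le)$ be a complete lattice with least element $0$, and let $O\colon X\to X$ be monotone. An element $x$ is a *pre-fixpoint* if $O(x)\le x$, and a *post-fixpoint* if $x\le O(x)$. The least fixpoint $\mu=\mathit{lfp}(O)$ is also the least pre-fixpoint. The *stages* of $O$ are
$$x_0=0,\qquad x_{\alpha+1}=O(x_\alpha),\qquad x_\lambda=\bigvee_{\alpha<\lambda}x_\alpha\quad\text{for limit ordinals }\lambda .$$
They form an increasing chain of post-fixpoints below $\mu$. The *closure ordinal* $\mathrm{cl}(O)$ is the least $\alpha$ with $x_\alpha=\mu$. For a post-fixpoint $x$, we put $O^\omega(x)=\bigvee_{k\in\mathbb N}O^k(x)$. Thus $x_{\omega\cdot(j+1)}=O^\omega(x_{\omega\cdot j})$.

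### 2.2 Extended Fuzzy Logic Programs

We follow [12]. Fix a complete lattice $V$ of truth values and a finite set $\Pi$ of atoms. A *literal* is $p$ or $\neg p$ with $p\in\Pi$. A *program* $P$ is a finite set of rules $\ell\leftarrow\mathcal B$. Here $\ell$ is a literal, and $\mathcal B$ is built by monotone connectives from constants, literals and weakly negated literals ${\sim}\ell'$. The truth function of $\sim$ is antimonotone and exchanges $0$ and $1$.

An *interpretation* assigns a truth value to each literal, independently for $p$ and $\neg p$. Interpretations form a complete lattice $\mathcal I$ under the pointwise order. A pair $(L,U)\in\mathcal I^2$ evaluates a body by reading $\ell'$ as $L(\ell')$ and ${\sim}\ell'$ as ${\sim}U(\ell')$. Let $T_P(L,U)(\ell)$ be the join of the values of the bodies of all rules with head $\ell$, and put $\Gamma_P(K)=\mathit{lfp}(T_P(\cdot,K))$. The *approximator* and the *stable approximator* of $P$ are
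$$\mathcal T_P(L,U)=(T_P(L,U),\,T_P(U,L)),\qquad \mathcal T_P^{st}(L,U)=(\Gamma_P(U),\,\Gamma_P(L)).$$
Both are monotone in the *precision order*, in which $(L,U)\le_p(L',U')$ iff $L\le L'$ and $U'\le U$.

This gives three iterations:

- The *Kripke-Kleene iteration* is that of $\mathcal T_P$.
- The *well-founded iteration* is that of $\mathcal T_P^{st}$.
- The *reduct iteration* for $K\in\mathcal I$ is that of $T_P(\cdot,K)$.

The first two construct the Kripke-Kleene and well-founded fixpoints. The third ends in $K$ exactly if $K$ is a stable model. If $P$ is $\sim$-free, the reduct iteration does not depend on $K$ and constructs the least model.

### 2.3 Tame Sets

An expansion $\mathcal R$ of the ordered field of reals is *o-minimal* if every subset of $\mathbb R$ definable in it is a finite union of points and intervals. Examples are the real field itself and its expansion by the exponential function [23].

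We fix such an $\mathcal R$. A set, relation or function is *tame* if it is first-order definable in $\mathcal R$ with parameters. A family $(E_c)_c$ is tame if $\{(c,y)\mid y\in E_c\}$ is tame. We say *semialgebraic* for "definable in the real field without parameters". Algorithms receive semialgebraic objects as defining formulas. By Tarski's theorem, sentences about such objects are decidable.

We use the following results. For the first four, see [7].

**(F1) Monotonicity.** The domain of a tame function from an interval to $\mathbb R$ splits into finitely many points and intervals, on each of which the function is continuous and either constant or strictly monotone.

**(F2) Curve selection.** If $x\notin Z$ lies in the closure of a tame set $Z$, then there is a continuous tame $\gamma\colon(0,1)\to Z$ with $\gamma(t)\to x$ as $t\to1$.

**(F3) Uniform finiteness.** The cardinalities in a tame family of finite sets are bounded.

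**(F4) Finite VC dimension.** For each tame family $(E_c)_c$ there is a $k\ge1$ such that no $k$-element set $F$ has all of its subsets of the form $F\cap E_c$.

**(F5) Marker–Steinhorn theorem** [15, Theorem 2.1]. Let $M\preceq N$ be an elementary extension of models of the theory of $\mathcal R$. Suppose that every element of $N$ lying between two elements of $M$ is infinitesimally close, relative to $M$, to an element of $M$. If $Z\subseteq N^d$ is definable in $N$ with parameters, then $Z\cap M^d$ is definable in $M$ with parameters.

**(F6) Cofinal curves** (Andújar Guerrero, Thomas and Walsberg [2]). Let $(\Omega,\sqsubseteq)$ be a non-empty, tame, upward directed preorder. There is a tame $\gamma\colon(0,\infty)\to\Omega$ such that each $c\in\Omega$ satisfies $c\sqsubseteq\gamma(t)$ for all sufficiently large $t$.

**(F7) Quantifier elimination bounds** [19, 3]. Consider formulas over the real field of length $s$, with integer polynomials of bounded degree and a bounded number of quantifier blocks. Sentences of this kind are decidable in polynomial space. A formula of this kind with one free variable has a quantifier-free equivalent in which the number of polynomials, their degrees and the bit lengths of their coefficients are at most $2^{\mathrm{poly}(s)}$.

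If the formula in (F7) defines a finite set, then each element is a root of one of the non-zero polynomials. So the set has at most $2^{\mathrm{poly}(s)}$ elements, and by Cauchy's root bound its positive elements are at least $2^{-2^{\mathrm{poly}(s)}}$.

## 3 Tame Fuzzy Logic Programs

**Definition 1.** A complete lattice $(X,\le)$ is *tame* if $X\subseteq\mathbb R^d$ for some $d$ and both $X$ and $\le$ are tame. A program is *tame* if its lattice of truth values and the truth functions of its connectives, including $\sim$, are tame. *Semialgebraic* lattices and programs are defined likewise, where the constants of a program must also be semialgebraic.

The order $\le$ need not be related to the order or topology of $\mathbb R^d$. All finite lattices are semialgebraic. So are $[0,1]^d$ with the componentwise or the lexicographic order, and the lattice of linear subspaces of $\mathbb R^d$.

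The Gödel, Łukasiewicz and product t-norms and conorms are semialgebraic, as are the nilpotent minimum and the mean $\mathrm{avg}(x,y)=(x+y)/2$. The same holds for standard negation $1-x$, for Gödel negation (which sends $0$ to $1$ and all other values to $0$), and for the thresholds $\trianglerighteq_c$ with rational $c$ (which send $x$ to $1$ if $x\ge c$ and to $0$ otherwise). The Frank and Yager t-norms are tame in the real exponential field.

**Proposition 1.** *If $P$ is tame, then so are the lattices $\mathcal I$ and $(\mathcal I^2,\le_p)$ and the maps $T_P$, $\Gamma_P$, $\mathcal T_P$ and $\mathcal T^{st}_P$. If $P$ is semialgebraic, then so are all of these, and defining formulas can be computed.*

*Proof.* The lattices are finite products of $V$ and its dual. Binary joins are definable from the order, so $T_P$ is a finite composition of definable maps. Finally, $\Gamma_P(K)=I$ holds iff
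$$T_P(I,K)\le I\quad\text{and}\quad\forall J\,\big(T_P(J,K)\le J\Rightarrow I\le J\big).\tag{1}$$
The remaining claims follow by composition. ∎

**Example 1.** Let $V=[0,1]$. Consider $\{p\leftarrow\mathrm{avg}(p,0),\ q\leftarrow{\sim}p\}$ with Gödel negation. At stage $k$ of the Kripke-Kleene iteration, the upper bound of $p$ is $2^{-k}$. It becomes $0$ at stage $\omega$, and only at stage $\omega+1$ does the lower bound of $q$ become $1$.

Next, for $m\ge1$ and $k\ge 0$, take the following rules for atoms $p_1,\dots,p_m,q_1,\dots,q_k$:
$$p_1\leftarrow\mathrm{avg}(p_1,1),\qquad p_{j+1}\leftarrow\min(\mathrm{avg}(p_{j+1},1),\trianglerighteq_1(p_j)),$$
$$q_1\leftarrow{\trianglerighteq_1}(p_m),\qquad q_{i+1}\leftarrow q_i .$$
In the construction of the least model, $p_j$ first becomes $1$ at stage $\omega\cdot j$, and $q_i$ at stage $\omega\cdot m+i$. So the closure ordinal is $\omega\cdot m+k$. For $m=0$, use $q_1\leftarrow1$. Hence every ordinal below $\omega^2$ occurs.

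## 4 Limit Stages Are Definable

In this section and the next, $X$ is a tame complete lattice and $O\colon X\to X$ is tame and monotone. Joins and meets of tame families of subsets of $X$ are tame functions of the index, because being a least upper bound or a greatest lower bound is a first-order property.

**Definition 2.** An *ideal* is a non-empty subset of $X$ that is closed downwards and under binary joins. A set $A\subseteq X$ is *invariant* if $O(A)\subseteq A$. For a post-fixpoint $x$, let
$$D(x)=\{y\in X\mid y\le O^k(x)\text{ for some }k\in\mathbb N\}.$$

The set $D(x)$ has a description that does not mention numbers of steps.

**Lemma 1.** *For every post-fixpoint $x$, the set $D(x)$ is the least invariant ideal containing $x$, and $\bigvee D(x)=O^\omega(x)$.*

*Proof.* The sequence $O^k(x)$ increases, so $D(x)$ is an ideal with the stated join. If $y\le O^k(x)$, then $O(y)\le O^{k+1}(x)$, so $D(x)$ is invariant. An invariant ideal containing $x$ contains each $O^k(x)$, and hence all of $D(x)$. ∎

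This description quantifies over sets. The next lemma lets us quantify over real parameters instead. Its first assertion is a case of the known uniform form of (F5) [8, 4]. We give the argument because we also need it to be effective.

**Lemma 2.** *There is a tame family $(E_c)_{c\in\mathbb R^e}$ of subsets of $X$ that contains the set $\{y\in X\mid\exists k\ y\le u_k\}$ for every increasing sequence $(u_k)_{k\in\mathbb N}$ in $X$. If $X$ is semialgebraic, a semialgebraic such family can be computed.*

*Proof.* Let $\varphi(y,u)$ express that $y,u\in X$ and $y\le u$, with its parameters named by constants. The pairs $M\preceq N$ satisfying the hypothesis of (F5) are the models of a first-order theory $\Theta$ with a new predicate for $M$. For a formula $\psi(y,c)$ of the original language, write
$$\sigma_\psi(u)\quad\text{for}\quad\exists c\in M\ \forall y\in M\ \big(\varphi(y,u)\leftrightarrow\psi(y,c)\big).$$
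By (F5), every tuple $u$ in a model of $\Theta$ satisfies some $\sigma_\psi$. By compactness, finitely many $\psi$ suffice for all models and tuples. We merge them into one formula $\psi$, using an extra parameter to select the case. Then $\Theta\vdash\forall u\,\sigma_\psi(u)$. Put $E_c=\{y\in X\mid\psi(y,c)\}$.

Given $(u_k)$, let $N$ be an ultrapower of $\mathcal R$ by a non-principal ultrafilter on $\mathbb N$, and let $u$ be the class of the sequence. The pair $\mathcal R\preceq N$ is a model of $\Theta$, because $\mathbb R$ is Dedekind complete. By Łoś's theorem, a point $y\in X$ satisfies $\varphi(y,u)$ iff $y\le u_k$ for almost all $k$. As the sequence increases, this holds iff $y\le u_k$ for some $k$. So $\sigma_\psi(u)$ provides the required $c$.

In the semialgebraic case, take $\mathcal R$ to be the real field. Then $\Theta$ is computably axiomatised, and we find $\psi$ by enumerating proofs. ∎

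**Theorem 1.** *Let $O$ be a tame monotone operator on a tame complete lattice. On post-fixpoints $x$, the relation $y\in D(x)$ and the map $x\mapsto O^\omega(x)$ are tame. If lattice and operator are semialgebraic, then so are this relation and this map, and defining formulas can be computed.*

*Proof.* By Lemma 2, $D(x)$ is one of the sets $E_c$. By Lemma 1, therefore,
$$y\in D(x)\iff\forall c\,\big(E_c\text{ is an invariant ideal containing }x\ \Rightarrow\ y\in E_c\big).$$
The right-hand side is first-order, and $O^\omega(x)$ is the join of $D(x)$. ∎

## 5 The Bound ω²

We now show that finitely many limits suffice. The join of an ideal may lie outside that ideal, and also outside larger ideals. The first lemma restricts the patterns in which this can happen.

**Lemma 3.** *There is a $k\ge1$ for which no ideals $A_1,\dots,A_k,B_1,\dots,B_k$ of $X$ satisfy all of the following:*

1. *$A_i\subseteq B_l$ for all $i$ and $l$;*
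2. *$\bigvee A_i\in B_l$ for all $i<l$;*
3. *$\bigvee A_l\notin B_l$ for all $l$.*

*Proof.* Take $k$ from (F4) for the family of sets $\{y\mid y\le u\}$ with $u\in X$. Suppose that such ideals exist, and write $y_i=\bigvee A_i$.

We choose elements $a_l\in A_l$ in the order $l=k,k-1,\dots,1$. When $a_{l+1},\dots,a_k$ have been chosen, let
$$w_l=y_1\vee\dots\vee y_{l-1}\vee a_{l+1}\vee\dots\vee a_k .$$
By conditions 1 and 2, $w_l\in B_l$. By condition 3, $y_l\not\le w_l$. So $w_l$ is not an upper bound of $A_l$, and we can choose $a_l\in A_l$ with $a_l\not\le w_l$.

Now $a_i\le w_l$ for all $i\ne l$, while $a_l\not\le w_l$. In particular, the $a_l$ are distinct. For $G\subseteq\{1,\dots,k\}$, put $u_G=\bigvee_{i\in G}a_i$. If $l\notin G$, then $u_G\le w_l$. Hence $a_l\le u_G$ holds iff $l\in G$. Every subset of $\{a_1,\dots,a_k\}$ is thus cut out by the family, contradicting the choice of $k$. ∎

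For one-parameter families of ideals, this has the following consequence: if each join is absorbed at some later time, then eventually each join is absorbed immediately.

**Lemma 4.** *Let $(A_t)_{t>0}$ be a tame family of ideals with $A_t\subseteq A_s$ for $t\le s$. Suppose that each $y_t=\bigvee A_t$ lies in some $A_s$. Then there is a $t_0>0$ such that $y_t\in A_s$ whenever $t_0<t<s$.*

*Proof.* The function $g(t)=\inf\{s\ge t\mid y_t\in A_s\}$ is real-valued and tame, and $g(t)\ge t$. We have $y_t\in A_s$ for $s>g(t)$, and $y_t\notin A_s$ for $t\le s<g(t)$.

Since $g(t)\to\infty$, fact (F1) shows that $g$ is strictly increasing on some interval $(t_0,\infty)$. By o-minimality, we may enlarge $t_0$ so that either $g(t)=t$ throughout this interval, or $g(t)>t$ throughout. In the first case we are done.

In the second case, take $k$ from Lemma 3. Choose any $t_1>t_0$, and then $t_1<t_2<\dots<t_k<g(t_1)$. Put $s_1=t_k$, and for $l\ge2$ choose $s_l$ with $g(t_{l-1})<s_l<g(t_l)$. Then

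- $t_i\le s_l$ for all $i$ and $l$;
- $g(t_i)<s_l$ for all $i<l$;
- $t_l\le s_l<g(t_l)$ for all $l$.

So the ideals $A_{t_1},\dots,A_{t_k}$ and $A_{s_1},\dots,A_{s_k}$ satisfy the three conditions of Lemma 3, which is impossible. ∎

It remains to replace the first $\omega^2$ stages by such a family.

**Theorem 2.** *Every tame monotone operator $O$ on a tame complete lattice satisfies $\mathrm{cl}(O)<\omega^2$.*

*Proof.* Let $(E_c)_c$ be the family from Lemma 2. The set
$$H=\{y\in X\mid y\le x_{\omega\cdot j}\text{ for some }j\in\mathbb N\}$$
belongs to this family and is therefore tame. Hence so is
$$\Omega=\{c\mid E_c\text{ is an invariant ideal and }\textstyle\bigvee E_c\in H\},$$
which we preorder by $c\sqsubseteq c'$ iff $E_c\subseteq E_{c'}$.

Put $D_j=D(x_{\omega\cdot j})$. These invariant ideals increase with $j$, and $\bigvee D_j=x_{\omega\cdot(j+1)}\in H$. So each $D_j$ equals $E_c$ for some $c\in\Omega$. Conversely, if $c\in\Omega$, then $\bigvee E_c\le x_{\omega\cdot j}$ for some $j$, and so $E_c\subseteq D_j$. Thus $\Omega$ is non-empty and directed.

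Take a cofinal curve $\gamma$ in $\Omega$ by (F6), and define
$$A_t=\bigcap_{s\ge t}E_{\gamma(s)},\qquad y_t=\bigvee A_t .$$
Every ideal contains $0$, so an intersection of invariant ideals is again an invariant ideal. Hence $(A_t)_{t>0}$ is an increasing tame family of invariant ideals.

Since $A_t\subseteq E_{\gamma(t)}$, we have $y_t\in H$. By cofinality of $\gamma$, each $D_j$ is contained in some $A_s$, so $H\subseteq\bigcup_sA_s$. Lemma 4 therefore applies. It gives a $t_0$ with $y_t\in A_s$ whenever $t_0<t<s$.

Let $z=\bigwedge_{t>t_0}y_t$, and note that $z\in H$. Given $s>t_0$, choose $t$ with $t_0<t<s$. As $A_s$ is invariant, it contains $O(y_t)$, and so
$$O(z)\le O(y_t)\le y_s .$$
Taking the meet over all $s>t_0$ gives $O(z)\le z$. Hence $\mu\le z$, and so $\mu\le x_{\omega\cdot j}$ for some $j\in\mathbb N$. ∎

Combined with Theorem 1, this lets a terminating algorithm carry out the whole transfinite construction.

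**Theorem 3.** *There is an algorithm that takes a semialgebraic complete lattice and a semialgebraic monotone operator $O$ on it, and returns $m,k\in\mathbb N$ with $\mathrm{cl}(O)=\omega\cdot m+k$. Each stage $x_{\omega\cdot j+i}$ has real algebraic coordinates, which can be computed from the input and $j,i\in\mathbb N$.*

*Proof.* We can write down formulas defining $0$ and $\mu$. From a formula defining a stage $x$, we obtain one for $O(x)$, and by Theorem 1 also formulas for $O^\omega(x)$ and $D(x)$. So each $x_{\omega\cdot j+i}$ is effectively definable without parameters. Quantifier elimination yields its coordinates as real algebraic numbers.

For $j=0,1,2,\dots$, decide the sentence $\mu\in D(x_{\omega\cdot j})$. It holds iff $\mathrm{cl}(O)<\omega\cdot(j+1)$. By Theorem 2 it holds for some $j$, and $m$ is the least such $j$. Then search for the least $k$ with $O^k(x_{\omega\cdot m})=\mu$. ∎

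With Proposition 1, we obtain the result for programs.

**Corollary 1.** *For every tame program, the Kripke-Kleene iteration, the well-founded iteration and all reduct iterations close before $\omega^2$. For semialgebraic programs, their closure ordinals and stages are computable, where reducts are taken at interpretations with real algebraic coordinates. In particular, it is then decidable whether a given one of these iterations terminates in finitely many steps.*

## 6 Upper Bounds: Counting Limit Stages over [0,1]

Theorem 2 does not bound the number of limits. We now obtain a bound for $X=[0,1]^n$ with the componentwise order, by a separate argument. The idea is that an unsuccessful limit must move some coordinate onto one of finitely many exceptional values.

Let $O$ be a tame monotone operator on $[0,1]^n$. In this section, $x[i]$ denotes the $i$-th coordinate of $x$, and distances are taken in the maximum norm. For $S\subseteq\{1,\dots,n\}$, define
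$$\mathrm{Box}(x,S)=\{y\in[0,1]^n\mid y\le x,\text{ and }y[i]<x[i]\text{ for all }i\in S\},$$
$$J_S=\{x\in[0,1]^n\mid \mathrm{Box}(x,S)\text{ is invariant}\}.$$
Since $\mathrm{Box}(x\wedge x',S)=\mathrm{Box}(x,S)\cap\mathrm{Box}(x',S)$, each $J_S$ is closed under binary meets. Every non-empty box is an ideal. For a post-fixpoint $x$ we have
$$D(x)=\mathrm{Box}(O^\omega(x),S),\tag{2}$$
where $S$ is the set of coordinates in which the sequence $O^k(x)$ does not attain its supremum.

**Definition 3.** For $i\in S$, let $C_{S,i}$ be the set of values that the function $x\mapsto x[i]$ on $J_S$ takes at its local minima, strict or not.

Each such value is the minimum of $x[i]$ on the intersection of $J_S$ with an open cube with rational vertices. So $C_{S,i}$ is countable. It is also a tame subset of $\mathbb R$, and hence it is finite.

**Lemma 5.** *If $x\in J_S$ and $x[i]\notin C_{S,i}$ for all $i\in S$, then $\mu\le x$.*

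*Proof.* If $S=\emptyset$, then $x$ is a pre-fixpoint. Otherwise, let $\varepsilon>0$. For each $i\in S$, there is a point of $J_S$ within distance $\varepsilon$ of $x$ whose $i$-th coordinate is less than $x[i]$. The meet of these points and $x$ lies in $J_S\cap\mathrm{Box}(x,S)$, and is within distance $\varepsilon$ of $x$.

By (F2), there is therefore a continuous tame curve $\gamma$ in $J_S\cap\mathrm{Box}(x,S)$ with $\gamma(t)\to x$ as $t\to1$. It approaches $x$ from below. By (F1), for $t$ near $1$ all its coordinates are non-decreasing, and those in $S$ are strictly increasing.

Thus, for $t<t'$ near $1$, we have $\gamma(t)\in\mathrm{Box}(\gamma(t'),S)$. This box is invariant, so $O(\gamma(t))\le\gamma(t')$. Letting $t'$ decrease to $t$ gives $O(\gamma(t))\le\gamma(t)$. Hence $\mu\le\gamma(t)\le x$. ∎

**Theorem 4.** *Every tame monotone operator $O$ on $[0,1]^n$ satisfies*
$$\mathrm{cl}(O)\le\omega\cdot(N+1),\qquad\text{where }N=\sum_S\sum_{i\in S}|C_{S,i}| .$$
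*Consequently, for each tame family of such operators, a single ordinal $\omega\cdot m$ with $m\in\mathbb N$ bounds all their closure ordinals.*

*Proof.* Let $j\ge1$ be such that $x_{\omega\cdot j}\ne\mu$, so that $\mu\not\le x_{\omega\cdot j}$. By (2), $D(x_{\omega\cdot(j-1)})=\mathrm{Box}(x_{\omega\cdot j},S)$ for some $S$. In particular, $x_{\omega\cdot j}\in J_S$. Lemma 5 gives an $i\in S$ with
$$x_{\omega\cdot(j-1)}[i]<x_{\omega\cdot j}[i]\in C_{S,i}.$$
Since the stages increase, different $j$ give different triples $(S,i,x_{\omega\cdot j}[i])$. So there are at most $N$ such $j$.

For a tame family of operators, the sets $C_{S,i}$ form tame families of finite sets, and (F3) bounds $N$. ∎

In particular, all reduct iterations of one tame program over $[0,1]$ share a bound $\omega\cdot m$. We next prepare a bound for iterations that terminate.

**Lemma 6.** *Suppose that $k=\mathrm{cl}(O)$ is finite. Let $Z$ be the set of post-fixpoints $x\le\mu$ with $O^{n+1}(x)\ne\mu$. If $Z=\emptyset$, then $k\le n+1$. Otherwise, $\eta=\inf_{x\in Z}\|O^{n+1}(x)-x\|$ is positive and $k\le(n+1)(n/\eta+1)$.*

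*Proof.* If $Z=\emptyset$, then $0\notin Z$, which gives the first claim. Otherwise $\mu\ne0$. Let $\varepsilon$ be the least positive difference between two numbers that occur as coordinates of $x_0,\dots,x_k$.

Fix $x\in Z$ and $t\in\{0,\dots,n\}$. Let $j\le k$ be greatest with $x_j\le O^t(x)$. Then $j<k$, and $x_{j+1}$ lies below $O^{t+1}(x)$ but not below $O^t(x)$. So some coordinate $i$ satisfies
$$O^t(x)[i]<x_{j+1}[i]\le O^{t+1}(x)[i].$$
Two of the $n+1$ values of $t$ give the same $i$. The interval from $x[i]$ to $O^{n+1}(x)[i]$ then contains two distinct coordinate values of stages. Hence $\eta\ge\varepsilon$.

Finally, $x_{r(n+1)}\in Z$ whenever $(r+1)(n+1)<k$. There are at least $k/(n+1)-1$ such $r\in\mathbb N$. For each of them, the next $n+1$ steps raise the sum of the coordinates by at least $\eta$. This sum never exceeds $n$, which gives the bound. ∎

**Theorem 5.** *Let $V=[0,1]$, and fix a finite set of semialgebraic connectives, including $\sim$. Let $P$ be a program over these connectives with rational constants. Let $O$ be $\mathcal T_P$, $\mathcal T_P^{st}$, or $T_P(\cdot,K)$ for a rational interpretation $K$, and let $s$ be the bit size of this input. Then:*

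1. *$\mathrm{cl}(O)\le\omega\cdot2^{\mathrm{poly}(s)}$;*
2. *if $\mathrm{cl}(O)$ is finite, then $\mathrm{cl}(O)\le2^{2^{\mathrm{poly}(s)}}$;*
3. *whether $\mathrm{cl}(O)$ is finite can be decided in polynomial space.*

*Proof.* The map $(L,U)\mapsto(L,1-U)$ turns the precision order into the componentwise order. So in each case, $O$ acts on $[0,1]^n$ with $n\le 4|\Pi|$.

Call a formula *short* if it has length $\mathrm{poly}(s)$, bounded degree and a bounded number of quantifier blocks. The graph of $T_P$ has a short existential definition, with one variable for each subformula of $P$. By (1), the graph of $O$ has a short definition, and so does $\mu$.

For claim 1, the definitions of $J_S$ and $C_{S,i}$ add only a bounded number of quantifier blocks. By (F7), each $C_{S,i}$ has at most $2^{\mathrm{poly}(s)}$ elements. There are at most $n2^n$ pairs $(S,i)$, so Theorem 4 gives the claim.

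For claim 2, the graph of $O^{n+1}$ has a short definition. Indeed, we quantify existentially over the intermediate points and merge the corresponding quantifier blocks of $n+1$ copies of the formula for $O$. So if $Z\neq\emptyset$ in Lemma 6, then $\eta$ has a short definition, and $\eta\ge2^{-2^{\mathrm{poly}(s)}}$ by (F7). Lemma 6 gives the claim.

For claim 3, $\mathrm{cl}(O)$ is finite iff $\mu\in D(0)$. By Lemma 1 and (2), this holds iff every non-empty invariant box contains $\mu$. Encoding $S$ by $n$ variables with values in $\{0,1\}$ makes this a short sentence, and (F7) applies. ∎

## 7 Lower Bounds and the Role of the Hypotheses

In the programs below, $V=[0,1]$ and ${\sim}x=1-x$. We write $x\oplus y=\min(1,x+y)$ and $x\otimes y=\max(0,x+y-1)$.

### 7.1 The Quantitative Bounds

The doubly exponential bound in Theorem 5 has the right order of growth. Take the rules $c_0\leftarrow\frac12$, $c_{i+1}\leftarrow c_i\cdot c_i$ for $i<n$, and $p\leftarrow p\oplus c_n$. The least model is reached in finitely many steps, but $p$ must climb to $1$ in increments of at most $2^{-2^n}$.

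To force many limits, we use the following construction. Let $C\subseteq[0,1]$ be closed and well-ordered with $0,1\in C$, and let $(c_\beta)_{\beta\le\alpha}$ be its increasing enumeration. Define $f_C(1)=1$ and
$$f_C(x)=\tfrac12(x+c_{\beta+1})\qquad\text{for }c_\beta\le x<c_{\beta+1}.$$

**Lemma 7.** *If some atom $p$ satisfies $\Gamma_P(\Gamma_P(K))(p)=f_C(K(p))$ for all $K\in\mathcal I$, then $\mathrm{cl}(\mathcal T_P^{st})\ge\omega\cdot\alpha$.*

*Proof.* The stages $(L_\xi,U_\xi)$ of the well-founded iteration satisfy $L_{\xi+2}=\Gamma_P(\Gamma_P(L_\xi))$. For $\beta<\alpha$, the iterates of $f_C$ from $c_\beta$ converge to $c_{\beta+1}$ without reaching it. By induction, using closedness of $C$ at limits, $L_{\omega\cdot\beta}(p)=c_\beta$ for all $\beta\le\alpha$. Hence $L_\xi(p)$ first equals $1$ at $\xi=\omega\cdot\alpha$. ∎

**Proposition 2.** *For each $n\geq 1$, there is a program $P$ with $O(n)$ rules and bit size $O(n^2)$, over $\min$, $\max$, $\oplus$, $\otimes$, $\mathrm{avg}$ and standard negation, such that $\mathrm{cl}(\mathcal T_P^{st})\ge\omega\cdot2^n$.*

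*Proof.* Let $\delta=2^{-n}$ and $C=\{0,\delta,2\delta,\dots,1\}$. With $k$ ranging over $0,\dots,n$, the rules are
$$\begin{aligned}
a_0&\leftarrow u, & a_{k+1}&\leftarrow\min\big(a_k,\ b_k\oplus2^{-k-1}\big),\\
b_0&\leftarrow 0, & b_{k+1}&\leftarrow\max\big(b_k,\ a_k\otimes(1-2^{-k-1})\big),\\
u&\leftarrow{\sim}p, & u&\leftarrow a_{n+1}\oplus a_{n+1},\\
v&\leftarrow{\sim}p, & p&\leftarrow\mathrm{avg}({\sim}u,{\sim}v)\oplus\tfrac\delta2 .
\end{aligned}$$

For $z\in[0,1]$, let $e_k(z)$ be the distance from $z$ to $2^{1-k}\mathbb Z$. Then $e_0(z)=z$ and $e_{k+1}=\min(e_k,2^{-k}-e_k)$. If $u$ has value $z$, induction on $k$ shows that the least values permitted by the first two rows are
$$a_k=\tfrac12(z+e_k(z)),\qquad b_k=\tfrac12(z-e_k(z)).$$
With these values, the second rule for $u$ requires $z\ge\min(1,z+e_{n+1}(z))$. This holds iff $z\in C$. So $\Gamma_P(K)(u)$ is the least element of $C$ that is at least $1-K(p)$.

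Write $\lfloor x\rfloor$ for the greatest element of $C$ that is at most $x$. We have shown that $\Gamma_P(K)(u)=1-\lfloor K(p)\rfloor$, and clearly $\Gamma_P(K)(v)=1-K(p)$. For $x=K(p)$, it follows that
$$\Gamma_P(\Gamma_P(K))(p)=\min\big(1,\tfrac12(\lfloor x\rfloor+x+\delta)\big)=f_C(x).$$
Lemma 7 now applies with $\alpha=2^n$. ∎

### 7.2 Dropping Tameness or the Lattice Property

Continuity of the connectives cannot replace tameness.

**Proposition 3.** *For every countable ordinal $\alpha\ge1$, there is a continuous monotone connective $h\colon[0,1]^2\to[0,1]$ such that $P=\{u\leftarrow h(u,{\sim}p),\ p\leftarrow{\sim}u\}$ satisfies $\mathrm{cl}(\mathcal T_P^{st})\ge\omega\cdot\alpha$.*

*Proof.* Choose a closed $C\subseteq[0,1]$ of order type $\alpha+1$ with $0,1\in C$, and let $f=f_C$. This function is right-continuous, and $f(x')-f(x)\ge(x'-x)/2$ for $x\le x'$. So $r(z)=\min\{x\mid f(x)\ge z\}$ is well defined, monotone and $2$-Lipschitz on $[0,1]$. Moreover, $r(z)\le x$ iff $z\le f(x)$. Define
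$$h(u,w)=\min\Big(1,\ \max\big(u,\ u+\tfrac12(r(1-u)+w-1)\big)\Big).$$
This function is continuous and monotone in $w$. It is monotone in $u$ because $r$ is $2$-Lipschitz.

We have $h(u,w)\le u$ iff $r(1-u)\le1-w$. (For $u=1$ both conditions hold, since $r(0)=0$.) This is equivalent to $u\ge1-f(1-w)$. Hence $\Gamma_P(K)(u)=1-f(K(p))$. Also $\Gamma_P(K)(p)=1-K(u)$, so Lemma 7 applies. ∎

Monotone operators also have least fixpoints on chain-complete posets, and these are reached by the same iteration. Theorem 2 does not extend to that setting.

**Proposition 4.** *Some semialgebraic monotone operator on a semialgebraic chain-complete poset has closure ordinal $\omega^2$.*

*Proof.* Order $[0,\infty)\times[0,1]$ by
$$(q,b)\sqsubseteq(q',b')\iff(q\le q'\text{ and }b\le b')\ \text{ or }\ q+1\le q',$$
and add a greatest element $\top$. This is a partial order with least element $(0,0)$.

Consider a non-empty chain not containing $\top$. If its first coordinates are unbounded, its supremum is $\top$. Otherwise, let $q^*$ be their supremum. The final segment of the chain on which $q>q^*-1$ is ordered componentwise. Let $b^*$ be the supremum of the second coordinates on this segment. Then $(q^*,b^*)$ is an upper bound of the chain.

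Any upper bound $(q',b')$ has $q'\ge q^*$. If $q'\ge q^*+1$, it lies above $(q^*,b^*)$. If not, it dominates a non-empty final segment of the chain componentwise, so $b'\ge b^*$ and again it lies above $(q^*,b^*)$. The poset is therefore chain-complete.

Let $O(q,b)=(q,\frac{b+1}2)$ for $b<1$, let $O(q,1)=(q+1,0)$, and let $O(\top)=\top$. To check monotonicity, suppose that $(q,b)\sqsubseteq(q',b')$.

- If $q+1\le q'$, then $O(q,b)\sqsubseteq(q+1,0)\sqsubseteq O(q',b')$.
- If $q\le q'$ and $b<b'=1$, then the first coordinates of the images differ by at least $1$.
- In the remaining cases, the images are ordered componentwise.

Finally, $x_{\omega\cdot j}=(j-1,1)$ for $j\ge1$. So the only fixpoint, $\top$, is first reached at stage $\omega^2$. ∎

## 8 Discussion

The closest earlier results on fuzzy logic programs are the $\omega$-step theorems for continuous negation-free programs [22, 16] and the termination criteria of Damásio, Medina and Ojeda-Aciego [5]. These are formulated for abstract lattices, so they also apply outside our setting. For finite semialgebraic programs, Corollary 1 replaces sufficient conditions by a decision procedure, and it allows both negations and discontinuous connectives. Theorems 2 and 3 apply equally to other constructions whose operators are monotone and definable from $T_P$, such as that of the well-founded model by Loyer and Straccia [14].

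Computing the *value* of a fixpoint by quantifier elimination is a known technique, used for example by Mio and Simpson [17]. Whether an iteration *reaches* a value is a different problem. For piecewise affine maps that need not be monotone, it is undecidable already in dimension two [13]. Varonka and Watanabe [21] decide whether the fixpoint is reached for Bellman operators of Markov decision processes without end components, from starting points comparable with the fixpoint. Theorem 3 treats all semialgebraic monotone operators on semialgebraic complete lattices and continues through the transfinite stages. By restriction to the sublattice above a semialgebraic post-fixpoint, it also covers iterations that start there. It does not cover arbitrary starting points.

Representing infinite runs by ideals is familiar from the analysis of well-structured transition systems [10]. The uniform definability of limit sets [15, 8, 4] and the existence of cofinal curves [2] come from model theory. The ordinal $\omega^2$ has also appeared as a threshold for the alternation-free modal $\mu$-calculus [1] and for ordinal ranks in monadic second-order logic [18]. Those results concern discrete structures and are proved by different methods.

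Three questions remain open. First, we have proved a uniform bound for tame families only on $[0,1]^n$, and we do not know whether Theorem 4 has an analogue for all tame complete lattices. Second, the algorithm of Theorem 3 searches through proofs, and we have no complexity bound for it on general semialgebraic lattices. Third, the exact complexity of finite termination over $[0,1]$, below the PSPACE bound of Theorem 5, remains to be determined.
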